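\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lr}{\mathrm{L}}
\newcommand{\TC}{\operatorname{Tr}\operatorname{Cov}}
\newcommand{\cost}{\mathcal{C}}

\title{Averaging random least-squares subproblems: An elementary approach to convergence and cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Champagnat, Chipot and Faou approximate a least-squares problem in $n$ unknowns by averaging the solutions of random subsystems of $m$ equations. Their analysis, which singles out $m=n+2$ and $m=2n$, rests on sharp estimates for the smallest eigenvalue of a random matrix. We prove their results without these estimates, by bounding each coordinate of the error with the distance from one column to the span of the others. In the Wishart case the whole proof takes a few lines. In the sub-Gaussian case two lemmas, proved here from textbook concentration inequalities, replace the theorem of Rudelson and Vershynin. In both cases the bounds on cost and consistency are improved.
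\end{abstract}

\section{Introduction}

Atomic charges are commonly obtained by a least-squares fit to the electrostatic potential on a grid~\cite{CW}. The SADM method~\cite{SADM} solves instead many square subsystems drawn at random from this fit. Champagnat, Chipot and Faou~\cite{CCF} extended the method to general least-squares problems and showed that the subsystems should be rectangular. Their main result \cite[Proposition~B.3]{CCF} concerns Gaussian matrices: for a bounded residue, two extra equations make the variance finite, and their bound on the cost is smallest for $m\sim2n$. They also obtain a sub-Gaussian counterpart \cite[Proposition~B.6]{CCF}.

Both proofs pass through the smallest eigenvalue $s_1$ of the Gram matrix of a subsystem. The first uses the bounds of Chen and Dongarra~\cite{CD}, which come from the joint density of the Wishart eigenvalues, followed by Stirling estimates and an integration of the tail. The second uses the theorem of Rudelson and Vershynin~\cite{RV}. Negative moments of $s_1$ also underlie Mourtada's later analysis of least squares with random design~\cite{Mou}.

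This note has two purposes:
\begin{itemize}
\item To prove the main result of~\cite{CCF} with no estimate on eigenvalues. The proof, in Section~\ref{sec:inv}, needs only an orthogonal projection, H\"older's inequality and the $\chi^2$ density.
\item To prove the sub-Gaussian counterpart, with the same threshold and for the same dimensions, without~\cite{RV}. This is done in Section~\ref{sec:gen} and the appendix.
\end{itemize}

Several ideas are borrowed. Expressing an inverse Gram matrix through distances between columns is classical; see the negative second moment identity in~\cite{TV} and, for the resulting $\chi^2$ laws, \cite[Appendix~A]{HMT}. Testing an inverse on a random direction, as in Lemma~\ref{lem:acc}, is due to Sankar, Spielman and Teng~\cite{SST}, and was applied to rectangular Gaussian matrices by B\"urgisser and Cucker~\cite{BC}. Lemma~\ref{lem:dist} follows the strategy of~\cite{RV}, which is to show that a random kernel has no arithmetic structure. It measures structure by a quantity close to the one behind the randomized least common denominator of~\cite{LTV}. The two lemmas are weaker than the results of~\cite{RV}, and we claim only their proofs: a recursion over the columns in the first, and a product integral in place of the counting of nets in the second.

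\section{Mathematical setting}

\subsection{The problem and the algorithm}

Let $f,\gamma_1,\dots,\gamma_n$ be real functions on a probability space $(\Omega,\mu)$, with $n\ge2$. The residue of $a\in\R^n$ is $\rho(a)=f-\sum_ja_j\gamma_j$. We write $\|\cdot\|_p$ for $\Lr^p$ norms and $|\cdot|$ for the Euclidean norm.

Draw $m\ge n$ independent points $X^{(i)}$ with law $\mu$, and set
\[
\Gamma_{ij}=\gamma_j(X^{(i)}),\qquad F_i=f(X^{(i)}),\qquad k=m-n+1 .
\]
Let $s_1$ be the smallest eigenvalue of $\Gamma^T\Gamma$. When $s_1>0$, let $\beta$ be the minimizer of $|F-\Gamma\beta|$. Given a threshold $\sigma\ge0$, the algorithm discards the draws with $s_1\le\sigma$ and averages the remaining values of $\beta$. It thus estimates $\bar\beta^\sigma=\E^\sigma\beta$, where the superscript denotes conditioning on $\{s_1>\sigma\}$. Put $P_\sigma=\P(s_1>\sigma)$. If $s_1>0$ almost surely, we may take $\sigma=0$, and we then drop the superscript.

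\subsection{Convergence, consistency and cost}

For every $a\in\R^n$,
\begin{equation}\label{eq:bv}
\TC^\sigma(\beta)+|\bar\beta^\sigma-a|^2=\E^\sigma|\beta-a|^2 .
\end{equation}
A bound on the right-hand side therefore controls both the variance and the consistency error $|\bar\beta^\sigma-a|$. In~\cite{CCF}, $a$ is the mean of $\beta$ for the former and the least-squares solution for the latter. We leave $a$ arbitrary, which covers both choices.

We use the cost model of~\cite{CCF}. At a fixed confidence level, precision $\varepsilon$ requires of order $\varepsilon^{-2}\log n\,\TC^\sigma(\beta)$ accepted draws, and each draw takes of order $n^2m$ operations. Up to a constant, the cost is
\begin{equation}\label{eq:cost}
\cost=\varepsilon^{-2}\,n^2m\log n\;P_\sigma^{-1}\,\TC^\sigma(\beta).
\end{equation}
The bound obtained in~\cite{CCF}, in both the Wishart and the sub-Gaussian cases, is
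\begin{equation}\label{eq:target}
\cost\le C\varepsilon^{-2}\,\frac{n^3m^4\log n}{(m-n+1)(m-n-1)}\,\|\rho(a)\|_\infty^2,\qquad m\ge n+2.
\end{equation}
Its minimizer satisfies $m^*\sim2n$. Indeed,
\[
\frac{m^4}{(m-n)^2-1}\ge\Big(4n+\frac{(m-2n)^2}{m-n}\Big)^2,
\]
and the left-hand side is $(16+o(1))n^2$ at $m=2n$. Hence $(m^*-2n)^2/(m^*-n)=o(n)$, which forces $m^*/n\to2$. For $m\sim2n$, the bound is of order $n^5\log n$, and the consistency error in~\cite{CCF} is at most $Cn\|\rho(a)\|_\infty$.

\section{The invertible case}\label{sec:inv}

\subsection{Preliminary result}

Fix $a$, and let $G=F-\Gamma a$, so that $G_i=\rho(a)(X^{(i)})$. Let $d_j$ be the distance from the $j$-th column of $\Gamma$ to the span of the other columns.

\begin{lemma}\label{lem:proj}
If $s_1>0$, then $d_j^2\ge s_1$ for all $j$, and
\[
|\beta_j-a_j|\le|G|/d_j,\qquad |\beta-a|\le|G|/\sqrt{s_1}.
\]
\end{lemma}

\begin{proof}
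The vector $\Gamma(\beta-a)$ is the orthogonal projection of $G$ onto the range of $\Gamma$, so its length is at most $|G|$. Now $d_j=\min\{|\Gamma v|:v_j=1\}$. Thus $|\Gamma v|\ge d_j|v_j|$ for every $v$, while $|\Gamma v|\ge\sqrt{s_1}\,|v|$. The three claims follow.
\end{proof}

\subsection{The Wishart case}

Here $\mu$ is the standard Gaussian measure on $\R^n$ and $\gamma_j(x)=x_j$. The entries of $\Gamma$ are independent standard normal variables, and $s_1>0$ almost surely. The following is the main result. Parts (a) and (b) contain \cite[Proposition~B.3]{CCF}, and part (c) is an addition.

\begin{proposition}\label{prop:W}
Let $a\in\R^n$.
\begin{itemize}
\item[(a)] If $\rho(a)\in\Lr^p$ with $2<p<\infty$ and $m>n+\frac{p+2}{p-2}$, then $\TC(\beta)<\infty$.
\item[(b)] If $\rho(a)\in\Lr^\infty$ and $m\ge n+2$, then
\[
\E|\beta-a|^2\le\frac{nm}{m-n-1}\|\rho(a)\|_\infty^2,\qquad
\cost\le\varepsilon^{-2}\frac{n^3m^2\log n}{m-n-1}\|\rho(a)\|_\infty^2 .
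\]
In particular \eqref{eq:target} holds. For $m\sim2n$ we have $\cost\le C\varepsilon^{-2}n^4\log n\,\|\rho(a)\|_\infty^2$ and $|\bar\beta-a|\le C\sqrt n\,\|\rho(a)\|_\infty$.
\item[(c)] If $\rho(a)\in\Lr^2$ and $m\ge n+3$, then $\E|\beta-a|^2\le\frac{nm}{m-n-2}\|\rho(a)\|_2^2$.
\end{itemize}
\end{proposition}

\begin{proof}
Given the other columns, $d_j$ is the length of the projection of a standard Gaussian vector onto a subspace of dimension $k$. So $d_j^2$ has the law $\chi^2_k$, with density proportional to $t^{k/2-1}e^{-t/2}$. Let $r=p/(p-2)$, with $r=1$ if $p=\infty$. By Lemma~\ref{lem:proj} and H\"older's inequality,
\[
\E|\beta-a|^2\le\sum_{i,j}\E\big[G_i^2\,d_j^{-2}\big]\le nm\,\|\rho(a)\|_p^2\,\|1/\chi_k^2\|_r .
\]
The last norm is finite when $2r<k$, which is the condition in (a). For $r=1$ and $k\ge3$ it equals $1/(k-2)$. With \eqref{eq:bv} and \eqref{eq:cost}, this proves (a) and (b).

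For (c), delete row $i$ in the term $(i,j)$ of the sum. This can only decrease $d_j$. The new squared distance is independent of $G_i$ and has the law $\chi^2_{k-1}$, so the term is at most $\|\rho(a)\|_2^2/(k-3)$.
\end{proof}

The cost bound in (b) is smaller than \eqref{eq:target} by the factor $k/m^2$. It is minimal at exactly $m=2n+2$.

\begin{remark}\upshape
The condition $m\ge n+2$ is sharp. Take $f\equiv1$, and let $z$ be the projection of column $j$ onto the orthogonal complement $H$ of the other columns. Since $F-\Gamma\beta\perp z$, we have $\beta_j=\langle z/|z|,F\rangle/d_j$. Given $H$, the direction $z/|z|$ is uniform and independent of $d_j=|z|$, and almost surely $F$ is not orthogonal to $H$. Hence $\E|\beta_j|^k=\infty$. So $\beta$ has no mean for $m=n$, and has infinite variance for $m=n+1$.
\end{remark}

\section{The general case}\label{sec:gen}

\subsection{Consistency and variance}

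For arbitrary functions $\gamma_j$, let $K_q^\sigma$ be the squared norm of $s_1^{-1/2}$ in $\Lr^q(\P^\sigma)$. The next statement contains the general estimates of \cite[Sections~3 and~4.1]{CCF}, where the power of $m$ is replaced by the larger factor $\sqrt n\,m$.

\begin{proposition}
Let $P_\sigma>0$, $\ell\in\{1,2\}$, $p\in[\ell,\infty]$ and $1/p+1/q=1/\ell$. Then
\[
\big(\E^\sigma|\beta-a|^\ell\big)^{1/\ell}\le m^{\max(1/2,1/p)}\,P_\sigma^{-1/p}\sqrt{K_q^\sigma}\,\|\rho(a)\|_p .
\]
\end{proposition}

\begin{proof}
Apply H\"older's inequality under $\P^\sigma$ to $|\beta-a|\le|G|/\sqrt{s_1}$. Conditioning multiplies the $\Lr^p$ norm of $|G|$ by at most $P_\sigma^{-1/p}$. Without conditioning, this norm is at most $m^{\max(1/2,1/p)}\|\rho(a)\|_p$. This follows from the triangle inequality in $\Lr^{p/2}$ if $p\ge2$, and from $|G|^p\le\sum_i|G_i|^p$ if $p\le2$.
\end{proof}

\subsection{The sub-Gaussian case}

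Now let $\mu=\nu^{\otimes n}$ and $\gamma_j(x)=h(x_j)$. The entries of $\Gamma$ are independent copies of a variable $\xi$, and we assume
\[
\E\xi=0,\qquad\E\xi^2=1,\qquad\P(|\xi|>t)\le2e^{-t^2/R^2}\quad(t>0).
\]
The first two conditions are implicit in~\cite{CCF}, being hypotheses of the theorem of~\cite{RV} used there. From now on, $c$ and $C$ are positive constants depending only on $R$, which may change from line to line. The following two lemmas are proved in the appendix.

\begin{lemma}\label{lem:acc}
There is $\kappa>0$, depending only on $R$, such that $\P(s_1>\kappa k^4/m^3)\ge c$ for all $m\ge n$.
\end{lemma}

\begin{lemma}\label{lem:dist}
There is $B>0$, depending only on $R$, such that $\E\,(d_j^2+\tau)^{-1}\le C$ for all $m\ge n+2$ and all $j$, where $\tau=e^{-2Bm/k}$.
\end{lemma}

They yield \cite[Proposition~B.6]{CCF} in a stronger form.

\begin{proposition}\label{prop:S}
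Let $m\ge n+2$, $\rho(a)\in\Lr^\infty$, $A=1/(\kappa B^2)$ and
\[
\sigma=\frac{B^2m^2(\sqrt m-\sqrt{n-1})^2}{A(m-n+1)^2}\,e^{-2Bm/(m-n+1)} .
\]
Then
\[
\E^\sigma|\beta-a|^2\le Cnm\|\rho(a)\|_\infty^2,\qquad
\cost\le C\varepsilon^{-2}n^3m^2\log n\,\|\rho(a)\|_\infty^2 .
\]
In particular \eqref{eq:target} holds. For $m\sim2n$, the ratio $\sigma/n$ tends to $4(\sqrt2-1)^2B^2e^{-4B}/A$, and
\[
\cost\le C\varepsilon^{-2}n^3\log n\,\|\rho(a)\|_\infty^2,\qquad|\bar\beta^\sigma-a|\le C\|\rho(a)\|_\infty .
\]
\end{proposition}

\begin{proof}
Since $\sqrt m-\sqrt{n-1}=k/(\sqrt m+\sqrt{n-1})$, we have $\kappa B^4m\tau/4\le\sigma\le\kappa B^4m\tau$. The inequality $t^4e^{-2t}\le1$ at $t=Bm/k$ gives $\sigma\le\kappa k^4/m^3$. So $P_\sigma\ge c$ by Lemma~\ref{lem:acc}.

On $\{s_1>\sigma\}$ we have $d_j^2>\sigma\ge c\tau$, hence $d_j^{-2}\le C(d_j^2+\tau)^{-1}$. Also $|G|^2\le m\|\rho(a)\|_\infty^2$. Lemmas~\ref{lem:proj} and~\ref{lem:dist} give the bound on $\E^\sigma|\beta-a|^2$, and the cost follows from \eqref{eq:bv} and \eqref{eq:cost}. For $m\sim2n$, use instead
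\begin{equation}\label{eq:triv}
|\beta-a|^2\le m\|\rho(a)\|_\infty^2/\sigma\qquad\text{on }\{s_1>\sigma\},
\end{equation}
which also follows from Lemma~\ref{lem:proj}.
\end{proof}

\begin{remark}\upshape
Lemma~\ref{lem:dist} is needed only to accommodate the threshold of~\cite{CCF}, which is exponentially small for nearly square subsystems. With $\sigma=\kappa k^4/m^3$, Lemma~\ref{lem:acc} and \eqref{eq:triv} alone give
\[
\cost\le C\varepsilon^{-2}n^2m^5k^{-4}\log n\,\|\rho(a)\|_\infty^2\qquad\text{for all }m\ge n.
\]
Since $m\le nk$, this already implies \eqref{eq:target}.
\end{remark}

\section{Conclusion}

The value $m=n+2$ is the first at which $1/\chi^2_{m-n+1}$ is integrable. The choice $m\sim2n$ balances the mean of this variable against the size of the subsystem. Neither fact requires the law of the Wishart eigenvalues. For sub-Gaussian entries the same reduction applies, and it requires only a constant acceptance probability and one truncated moment of a distance.

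\appendix
\section{Estimates on random matrices}

Let $y\in\R^m$ be distributed as a column of $\Gamma$. We use three textbook facts \cite[Proposition~2.6.1, Theorems~6.2.1 and~4.6.1]{Ver}, valid for all $t\ge0$.
\begin{itemize}
\item[(F1)] For every unit vector $u$, $\E\exp(c\langle u,y\rangle^2)\le2$.
\item[(F2)] (Hanson--Wright.) If $\Pi$ is an orthogonal projection of rank $r\ge1$, then $\P\big(\big||\Pi y|^2-r\big|>t\big)\le2\exp(-c\min(t^2/r,t))$.
\item[(F3)] Let $M$ be a $p\times q$ matrix of independent copies of $\xi$. With probability at least $1-2e^{-t^2}$, every unit vector $v$ satisfies $\big||Mv|-\sqrt p\big|\le C(\sqrt q+t)$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:acc}}

\emph{Exposing the columns.} Let $y_1,\dots,y_n$ be the columns, and let $z_j$ be the component of $y_j$ orthogonal to $y_1,\dots,y_{j-1}$. Put $r_j=m-j+1\ge k$ and
\[
E_j=\{|z_i|^2\ge3r_i/4\text{ for all }i\le j\}.
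\]
Given earlier columns satisfying $E_{j-1}$, the vector $z_j$ is a projection of $y_j$ of rank $r_j$. By (F2), $E_j$ then has conditional probability at least $1-2e^{-cr_j}$. This probability is also at least $c$, by the Paley--Zygmund inequality, because $|z_j|^2$ has mean $r_j$ and, by (F2), variance at most $Cr_j$. Therefore
\[
\P(E_n)\ge\prod_{r\ge1}\max(c,1-2e^{-cr})=:2c_0>0 .
\]

\emph{A fixed direction.} Fix a unit vector $v\in\R^n$. On $E_j$, let $w_j$ be the vector in the span of $y_1,\dots,y_j$ with $\langle w_j,y_i\rangle=v_i$ for $i\le j$, and let $w_0=0$. Then $w_n=\Gamma(\Gamma^T\Gamma)^{-1}v$, so $|w_n|^2=v^T(\Gamma^T\Gamma)^{-1}v$. Moreover,
\[
w_j=w_{j-1}+\big(v_j-\langle w_{j-1},y_j\rangle\big)\frac{z_j}{|z_j|^2},
\]
and the two terms are orthogonal. Set $\xi_j=\langle w_{j-1},y_j\rangle/|w_{j-1}|$, with $\xi_j=0$ if $w_{j-1}=0$ or $E_{j-1}$ fails. Using $(s-t)^2\le9s^2+\frac98t^2$, we get on $E_n$
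\[
|w_j|^2\le|w_{j-1}|^2\Big(1+\frac{3\xi_j^2}{2r_j}\Big)+\frac{12v_j^2}{k},
\qquad\text{hence}\qquad
|w_n|^2\le\frac{12}k\exp\Big(\sum_j\frac{3\xi_j^2}{2r_j}\Big).
\]
Given the earlier columns, $\xi_j$ has second moment at most $1$. By (F1), the conditional mean of $e^{\lambda\xi_j^2}$ is at most $1+\lambda+C\lambda^2\le e^{4\lambda/3}$ for $0\le\lambda\le\lambda_0$, where $\lambda_0>0$ depends only on $R$. Take $\theta=2\lambda_0k/3$, so that $3\theta/(2r_j)\le\lambda_0$. Successive conditioning and $\sum_j1/r_j\le1+\log(m/k)$ give
\begin{equation}\label{eq:fixed}
\E\big[|w_n|^{2\theta};E_n\big]\le\Big(\frac{12}k\Big)^\theta\exp\Big(2\theta\sum_j\frac1{r_j}\Big)\le\Big(\frac{12e^2m^2}{k^3}\Big)^\theta .
\end{equation}

\emph{A random direction.} Let $v$ be uniform on the sphere and independent of $\Gamma$. If $u$ is a unit eigenvector for $s_1$, then $|w_n|^2\ge\langle u,v\rangle^2/s_1$. Given $\Gamma$, the variable $\langle u,v\rangle^2$ has the law of $g^2/(g^2+Q)$, where $g$ is standard normal and $Q$ is an independent $\chi^2_{n-1}$ variable. This ratio is at least $k/(2m)$ when $g^2\ge k$ and $Q\le2(n-1)$. Writing $g$ as a normalized sum of $k$ standard normal variables shows that $\P(g^2\ge k)\ge2\P(g\ge1)^k\ge2e^{-2k}$. By Markov's inequality, $\P(Q\le2(n-1))\ge1/2$. Averaging \eqref{eq:fixed} over $v$, we obtain
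\[
\E\big[s_1^{-\theta};E_n\big]\le e^{2k}\Big(\frac{2m}k\cdot\frac{12e^2m^2}{k^3}\Big)^\theta\le\Big(\frac{Cm^3}{k^4}\Big)^\theta .
\]
Thus $\P(E_n,\ s_1\le\kappa k^4/m^3)\le(C\kappa)^\theta$. As $\theta\ge2\lambda_0/3$, this is at most $c_0$ for small $\kappa$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:dist}}

We shall take $B\le1$. The claim is trivial when $m/k$ is bounded, since then $\tau\ge c$. We may thus assume that $m$ is large and $3\le k\le m/2$, so that $n-1\ge m/2$. Let $y$ be column $j$, and let $Y$ be the $(n-1)\times m$ matrix whose rows are the other columns. Then $H=\ker Y$ has dimension at least $3$, and $d_j$ is the length of the projection of $y$ onto $H$.

Let $\zeta$ be the difference of two independent copies of $\xi$, and define
\[
\psi(s)=1-|\E e^{is\xi}|^2=\E(1-\cos s\zeta),\qquad\Lambda(w)=\Big(\sum_{i=1}^m\psi(w_i)\Big)^{1/2}.
\]
Since $1-t\le e^{-t}$,
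\begin{equation}\label{eq:char}
|\E e^{i\langle y,w\rangle}|\le e^{-\Lambda(w)^2/2}.
\end{equation}
The identities $\sqrt{2\psi(s)}=\|1-e^{is\zeta}\|_2$ and $\E\zeta^2=2$ show that $\sqrt\psi$ is $1$-Lipschitz, and hence so is $\Lambda$. Taylor's formula gives $\psi(s)\ge s^2/4$ for $|s|\le c$. Finally, for $0<\eta\le1$ and $T>0$,
\begin{equation}\label{eq:int}
\int_\R e^{-\psi(s)/\eta^2-s^2/T^2}\,\dd s\le C\eta(1+T).
\end{equation}
To see this, note that $\P(|\zeta|\ge1)\ge c$ by the Paley--Zygmund inequality. By Jensen's inequality, $e^{-\psi(s)/\eta^2}$ is at most an average of functions $e^{-c(1-\cos sz)/\eta^2}$ with $|z|\ge1$. Each has period at most $2\pi$ and mean at most $C\eta$ over a period. Summing over periods gives \eqref{eq:int}.

\medskip
\emph{Step 1: short vectors of $H$.} Apply (F3) to $Y$ and to its submatrices of $\lfloor\delta m\rfloor$ columns, with $t$ a small multiple of $\sqrt m$. There are at most $(e/\delta)^{\delta m}$ such submatrices, which is less than $e^{t^2/2}$ for a small constant $\delta$. We obtain a constant $L$ and an event $\mathcal G$, of probability at least $1-Ce^{-cm}$, on which $\|Y\|\le L\sqrt m$ and $|Yv|\ge\frac12\sqrt m\,|v|$ for all $v$ with at most $\delta m$ nonzero coordinates.

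Write $w\in H$ as $w'+w''$, where $w'$ keeps the coordinates exceeding $|w|/\sqrt{\delta m}$ in absolute value. There are at most $\delta m$ of them. On $\mathcal G$, the equation $Yw'=-Yw''$ gives $|w'|\le2L|w''|$, so $|w|\le(2L+1)|w''|$. If $|w|/\sqrt m$ is small enough, the bound $\psi(s)\ge s^2/4$ applies to all coordinates of $w''$. Hence there is a constant $b\in(0,1)$ such that, on $\mathcal G$,
\begin{equation}\label{eq:short}
\Lambda(w)\ge b|w|\qquad\text{for all }w\in H\text{ with }|w|\le b\sqrt m .
\end{equation}

\emph{Step 2: long vectors of $H$.} Let $0<\eta\le b^2/2$ be a constant to be chosen, and put $D=e^{\eta^2m/(8k)}$. Until $\eta$ is chosen, the constants $C$ do not depend on it. Consider the closed set
\[
Z=\{w\in H:\ |w|\ge b\sqrt m,\ \Lambda(w)\le\eta\sqrt m\}.
\]
For $T\in\{b,2b,4b,\dots\}$ with $T\le D$, let $\mathcal B_T$ be the event that $\mathcal G$ holds and $Z$ has a shortest element $w$ with $T\le|w|/\sqrt m<2T$. On this event, \eqref{eq:short} and the minimality of $w$ give $\Lambda(sw)\ge\sqrt m\min(bsT,\eta)$ for $0\le s<1$.

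Every $v$ in the cube $w+[-\eta,\eta]^m$ is within $\eta\sqrt m$ of $w$. It therefore satisfies $|Yv|\le L\eta m$. As $\Lambda$ is $1$-Lipschitz and $\eta\le bT/2$, it also belongs to the deterministic set $S$ defined by
\[
|v|\le3T\sqrt m,\qquad\Lambda(v)\le2\eta\sqrt m,\qquad
\Lambda(sv)\ge\tfrac12\sqrt m\min(bsT,\eta)\ \text{ for }0\le s\le\tfrac12 .
\]
By Fubini's theorem,
\begin{equation}\label{eq:fub}
(2\eta)^m\,\P(\mathcal B_T)\le\int_S\P(|Yv|\le L\eta m)\,\dd v .
\end{equation}
The first two conditions defining $S$, together with \eqref{eq:int} and $T\ge b$, give
\[
\operatorname{vol}S\le e^{13m}\int_{\R^m}e^{-\Lambda(v)^2/\eta^2-|v|^2/T^2}\,\dd v\le(C\eta T)^m .
\]
The third condition bounds the integrand in \eqref{eq:fub}. For $v\in S$ and an independent standard normal variable $g$, \eqref{eq:char} yields
\begin{align*}
\E e^{-\langle y,v\rangle^2/(2\eta^2m)}
&=\E e^{ig\langle y,v\rangle/(\eta\sqrt m)}\\
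&\le\E e^{-b^2T^2g^2/(8\eta^2)}+e^{-\eta^2m/8}+\P\big(|g|>\eta\sqrt m/2\big)\\
&\le\frac{2\eta}{bT}+3e^{-\eta^2m/8}\le\frac{C\eta}T .
\end{align*}
The last step holds for $m$ large in terms of $\eta$, because $T\le e^{\eta^2m/24}$. The rows of $Y$ are independent copies of $y$, so Markov's inequality gives
\[
\P(|Yv|\le L\eta m)\le e^{L^2m/2}(C\eta/T)^{n-1}.
\]
Since $T^k\le D^k\le e^m$, we deduce from \eqref{eq:fub} that
\[
\P(\mathcal B_T)\le C^m\eta^{n-1}T^k\le(C\sqrt\eta)^m .
\]
Fix $\eta$ so that this is at most $e^{-m}$. There are at most $Cm$ values of $T$. Hence, outside an event of probability at most $Ce^{-c_1m}$ with $c_1>0$ constant,
\begin{equation}\label{eq:good}
\Lambda(w)\ge\min(b|w|,\eta\sqrt m)\qquad\text{for all }w\in H\text{ with }|w|\le D .
\end{equation}

\emph{Step 3: the expectation.} Fix $Y$ satisfying \eqref{eq:good}. Let $H_0$ be a three-dimensional subspace of $H$, and let $z$ be the projection of $y$ onto $H_0$. Then $|z|\le d_j$, and the classical Fourier formula in dimension three reads
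\[
\frac1{|z|^2+\tau}=\int_{H_0}e^{i\langle y,w\rangle}\,\frac{e^{-\sqrt\tau|w|}}{4\pi|w|}\,\dd w .
\]
Take the expectation in $y$, and use \eqref{eq:char} and \eqref{eq:good}. For $|w|>D$, bound the characteristic function by $|w|/D$. In polar coordinates,
\begin{align*}
\E\Big[\frac1{d_j^2+\tau}\,\Big|\,Y\Big]
&\le\int_0^\infty\Big(e^{-b^2r^2/2}+e^{-\eta^2m/2}+\frac rD\Big)re^{-\sqrt\tau r}\,\dd r\\
&\le\frac1{b^2}+\frac{e^{-\eta^2m/2}}\tau+\frac2{D\tau^{3/2}} .
\end{align*}
The other matrices $Y$ contribute at most $Ce^{-c_1m}/\tau$. Choose $B=\min(\eta^2/24,c_1)$. Then $D\tau^{3/2}\ge1$ and $1/\tau\le e^{Bm}$, so every term is bounded by a constant. \qed

\begin{thebibliography}{99}
\bibitem{BC} P.~B\"urgisser and F.~Cucker. Smoothed analysis of Moore--Penrose inversion. \emph{SIAM J. Matrix Anal. Appl.} 31 (2010). arXiv:1002.4690.
\bibitem{CCF} N.~Champagnat, C.~Chipot and E.~Faou. Reconciling alternate methods for the determination of charge distributions: A probabilistic approach to high-dimensional least-squares approximations. arXiv:1006.4996 (2010).
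\bibitem{CD} Z.~Chen and J.~J.~Dongarra. Condition numbers of Gaussian random matrices. \emph{SIAM J. Matrix Anal. Appl.} 27 (2005).
\bibitem{SADM} C.~Chipot, J.~G.~\'Angy\'an and C.~Millot. Statistical analysis of distributed multipoles derived from molecular electrostatic potentials. \emph{Mol. Phys.} 94 (1998).
\bibitem{CW} S.~R.~Cox and D.~E.~Williams. Representation of the molecular electrostatic potential by a net atomic charge model. \emph{J. Comput. Chem.} 2 (1981).
\bibitem{HMT} N.~Halko, P.-G.~Martinsson and J.~A.~Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53 (2011).
\bibitem{LTV} G.~V.~Livshyts, K.~Tikhomirov and R.~Vershynin. The smallest singular value of inhomogeneous square random matrices. \emph{Ann. Probab.} 49 (2021). arXiv:1909.04219.
\bibitem{Mou} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50 (2022). arXiv:1912.10754.
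\bibitem{RV} M.~Rudelson and R.~Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62 (2009). arXiv:0802.3956.
\bibitem{SST} A.~Sankar, D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28 (2006).
\bibitem{TV} T.~Tao and V.~Vu. Random matrices: Universality of ESDs and the circular law (with an appendix by M.~Krishnapur). \emph{Ann. Probab.} 38 (2010).
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}, first edition. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
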